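# Homotopy Groups of Spheres Determine the Minimax Cost of Meeting Stable Black-Box Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Black-box equality constraints must often be met far more accurately than the objective is minimized. We determine the worst-case number of evaluations this takes. The problem has $d$ variables, $p\le d$ equalities and any fixed number of inequalities, all of Hölder smoothness $\nu$. It is *stable*, meaning that it stays feasible under constraint perturbations of a fixed small size $r$. We seek a point with equality residual at most $\varepsilon$ whose objective exceeds the worst perturbed optimum by at most $r$. Let $J$ be the largest $j<d$ for which the homotopy group $\pi_j(S^{p-1})$ is nontrivial. We prove that $\Theta(\varepsilon^{-J/\nu})$ exact evaluations are necessary and sufficient, or $\Theta(\log(1/\varepsilon))$ if $p=1$. With Gaussian noise, up to logarithms, the cost is $\varepsilon^{-2-J/\nu}$ and the minimax cumulative violation is $T^{(\nu+J)/(2\nu+J)}$. The exponent is independent of $d$ for one or two equalities, whereas $J=d-1$ for three or four. We also show that noise-free exact penalty Bayesian optimization can need order $\varepsilon^{-d/\nu}$ evaluations on stable problems with one equality.

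*Keywords:* Constrained black-box optimization; Bayesian optimization; Minimax rates; Obstruction theory.

## 1. INTRODUCTION

Balances, product specifications and calibration targets lead to equality constraints that can only be checked by running a simulator or an experiment. A slightly suboptimal design is usually acceptable, but one that misses such a constraint may be useless. The cost of tightening the feasibility tolerance is therefore a basic question for constrained Bayesian optimization (BO).

Early constrained BO methods used merit functions (Gardner et al., 2014; Picheny et al., 2016). Lu and Paulson (2022) introduced exact penalty BO (EPBO), which relaxes each equality to a confidence band, and bounded its penalty-based regret on finite domains. They scored their experiments with a penalty weight of $10^4$, and left open how the algorithm's weight affects the convergence rate. Later analyses cover the hard-constrained variant CONFIG (Xu et al., 2023), constrained expected improvement (Wang et al., 2025) and local methods (Jing et al., 2026). The global regret bounds involve the information gain of the whole domain. For Matérn kernels on a cube they are at best of order $T^{(\nu+d)/(2\nu+d)}$.

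Two other lines of work exploit the topology of equations. For square Lipschitz systems with Brouwer boundary conditions in dimension $d\ge2$, an $\varepsilon$-solution takes $\Theta(\varepsilon^{1-d})$ exact queries (Hirsch et al., 1989; Chen and Deng, 2008; Chen and Teng, 2007). For explicitly given systems of any shape, Franek and Krčál (2015) showed that the survival of a zero under perturbation is an extension problem for maps into a sphere. To our knowledge, the query complexity of stable underdetermined systems has not been determined.

In this paper we show that, for stable problems with Hölder data, it is governed by

$$J=J(d,p)=\max\{\,j\le d-1:\ \pi_j(S^{p-1})\text{ is nontrivial}\,\}.\tag{1}$$

We first give a bisection method whose accurate measurements lie on $J$-dimensional sets. We then prove a lower bound for all randomized algorithms. For a fixed stability radius, it matches up to constants without noise and up to one logarithm with noise. These bounds yield the optimal exponents for cumulative violation and for the dependence on the penalty weight. Finally, we show that EPBO can be exponentially slower in the tolerance. All results are worst-case statements about evaluations, not computing time.

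*Notation:* $\|\cdot\|$ is the Euclidean norm, $[n]=\{1,\dots,n\}$, and $\boldsymbol e$ is a fixed point of the unit sphere $S^{p-1}\subset\mathbb R^p$. Vector inequalities are componentwise. Since $S^0$ is disconnected, $J(d,1)=0$. For $p\ge2$ we have $J\ge p-1$. Positive constants $c,C$ may change between lines and depend on $d,p,m,\nu,\sigma$. We write

$$\Phi(\varepsilon)=\varepsilon^{-J/\nu}\ \text{ if }p\ge2,\qquad \Phi(\varepsilon)=\log(1/\varepsilon)\ \text{ if }p=1.$$

## 2. PROBLEM FORMULATION

On $\Omega=[0,1]^d$, consider

$$f^\star=\min_{\boldsymbol x\in\Omega}\{f(\boldsymbol x):\ \boldsymbol h(\boldsymbol x)=\boldsymbol 0,\ \boldsymbol g(\boldsymbol x)\le\boldsymbol 0\},\tag{2}$$

where $\boldsymbol h$ has $1\le p\le d$ components and $\boldsymbol g$ has $m\ge0$.

**Assumption 1.** Let $\ell=\lceil\nu\rceil-1$, where $\nu>0$. Each of $f,h_i,g_j$ has partial derivatives of orders $0,\dots,\ell$ bounded by 1. Those of order $\ell$ are $(\nu-\ell)$-Hölder with constant 1.

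**Assumption 2.** One evaluation returns all function values at a chosen point, with independent $\mathcal N(0,\sigma^2)$ errors. The case $\sigma=0$ is allowed.

A surrogate determines the constraints only up to a band. Following Franek et al. (2018), we consider the worst optimum within a band of radius $r$:

$$f_r^\star=\sup_{\tilde{\boldsymbol h}}\ \min_{\boldsymbol x\in\Omega}\{f(\boldsymbol x):\ \tilde{\boldsymbol h}(\boldsymbol x)=\boldsymbol 0,\ \boldsymbol g(\boldsymbol x)\le-r\}.\tag{3}$$

The supremum is over continuous maps with $\|\tilde{\boldsymbol h}-\boldsymbol h\|\le r$ on $\Omega$, and $\min\emptyset=\infty$.

**Assumption 3** (stability). $f_r^\star<\infty$.

This assumption involves no derivatives. For small $r$ it follows from the constraint qualification used by Lu and Paulson (2022).

**Proposition 1.** Suppose the functions are $C^1$ near an interior global solution $\boldsymbol x^\star$ at which the Mangasarian–Fromovitz condition holds. Then $f^\star\le f_r^\star\le f^\star+O(r)$ as $r\to0$, with a constant depending on the instance.

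*Proof:* The first inequality follows by taking $\tilde{\boldsymbol h}=\boldsymbol h$. Let $A$ be a right inverse of $D\boldsymbol h(\boldsymbol x^\star)$, and let $\boldsymbol\xi\in\ker D\boldsymbol h(\boldsymbol x^\star)$ be a strict descent direction for the active inequalities. For $\|\boldsymbol z\|\le2r$ put $\boldsymbol x(\boldsymbol z)=\boldsymbol x^\star+Kr\boldsymbol\xi+A\boldsymbol z$. For large fixed $K$ and small $r$, these points satisfy $\boldsymbol g\le-r$, $f\le f^\star+O(r)$ and $\boldsymbol h(\boldsymbol x(\boldsymbol z))=\boldsymbol z+o(r)$. Hence $\boldsymbol z\mapsto\boldsymbol z-\tilde{\boldsymbol h}(\boldsymbol x(\boldsymbol z))$ maps the ball to itself, and Brouwer's theorem gives a zero of $\tilde{\boldsymbol h}$. ■

**Definition 1.** For $0<\varepsilon\le r\le1/2$, an *$(r,\varepsilon)$-solution* is a point with

$$f(\boldsymbol x)\le f_r^\star+r,\qquad \boldsymbol g(\boldsymbol x)\le\boldsymbol 0,\qquad\|\boldsymbol h(\boldsymbol x)\|\le\varepsilon.\tag{4}$$

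Let $N(r,\varepsilon)$ be the least evaluation budget with which some randomized algorithm returns such a point, with probability at least $2/3$, on every instance satisfying Assumptions 1–3. ◁

## 3. PROPOSED HOMOTOPY BISECTION ALGORITHM

### 3.1 Coarse model and confidence-band probes

Fix a failure probability $\delta\le1/3$. Put $\eta=4^{-d}r$ and $L=\log(1/(\varepsilon\delta))$.

The *coarse stage* evaluates a uniform grid of $Cr^{-d/\nu}$ points, averaging $Cr^{-2}L$ repeats at each if $\sigma>0$. Piecewise tensor-product interpolation of degree $\lceil\nu\rceil$ gives continuous models that, with probability at least $1-\delta/2$, satisfy

$$|\hat f-f|\le\eta,\qquad|\hat g_j-g_j|\le\eta,\qquad\|\hat{\boldsymbol h}-\boldsymbol h\|\le\eta\quad\text{on }\Omega.\tag{5}$$

Next, divide $\Omega$ into $M^d$ equal closed *cells*. We take $M=O(r^{-1/\min\{\nu,1\}})$ odd and so large that $f$, $g_j$ and $\boldsymbol h$ vary by at most $\eta$ on each cell. For a level $\tau$, let $Y_\tau$ be the union of the cells containing a point with $\hat f\le\tau$ and $\hat{\boldsymbol g}\le\eta-r$. Let $X_\tau$ be the union of their closed $(J+1)$-dimensional faces.

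Let $q$ be the dimension of the space of polynomials of degree at most $\ell$. Divide $\Omega$ also into dyadic *fine cubes* of side comparable to $\varepsilon^{1/\nu}$. Choose them so small that on each one, $\boldsymbol h$ is within $\varepsilon/(4(q+1))$ of a vector of such polynomials.

A *probe* of a compact subset $F_0$ of a fine cube is a phased elimination, as in Lattimore et al. (2020). Put $K=0$ if $\sigma=0$, and $K=\lceil\log_2(1/\varepsilon)\rceil$ otherwise. In phase $k=0,\dots,K$, let $\theta_k=2^{K-k-1}\varepsilon$ and build a polynomial $\boldsymbol h_k$ with

$$\|\boldsymbol h_k-\boldsymbol h\|\le\theta_k\ \text{ on }F_k.\tag{6}$$

Then set $F_{k+1}=\{\boldsymbol x\in F_k:\|\boldsymbol h_k(\boldsymbol x)\|\le\theta_k\}$, the set where the band contains zero.

To obtain (6), take a basis of the polynomials restricted to $F_k$ and choose at most $q$ nodes in $F_k$ maximizing the absolute Vandermonde determinant. The Lagrange basis is then bounded by 1 on $F_k$. Estimate $\boldsymbol h$ at each node to within $\theta_k/(2q)$, using one evaluation if $\sigma=0$ and $C\theta_k^{-2}L$ fresh evaluations otherwise. The interpolant has error at most $\varepsilon/4+\theta_k/2\le\theta_k$.

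The probe *succeeds* if $F_{K+1}\ne\emptyset$, and then returns a point of this set. Under (6), that point has $\|\boldsymbol h\|\le\varepsilon$, and the probe succeeds whenever $F_0$ contains a zero of $\boldsymbol h$.

### 3.2 The algorithm

A continuous map $\boldsymbol h'$ is *consistent* if it satisfies, in place of $\boldsymbol h$, the bound in (5) and all bounds (6) obtained so far. For a box $Q\subseteq\Omega$, let $\partial Q$ be its boundary relative to $\Omega$, so that $\partial\Omega=\emptyset$.

**Definition 2.** Given $X=X_\tau$, a box $Q$ is *essential* for $\boldsymbol h'$ if there is no continuous $\boldsymbol u:X\cap Q\to\mathbb R^p\setminus\{\boldsymbol 0\}$ such that

$$\|\boldsymbol u-\hat{\boldsymbol h}\|<2\eta\ \text{ on }X\cap Q,\qquad\boldsymbol u=\boldsymbol h'\ \text{ on }X\cap\partial Q.\tag{7}$$

For $Q=\Omega$ this does not depend on $\boldsymbol h'$. ◁

**Algorithm 1** Homotopy bisection

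**Input:** $\nu,\sigma,r,\varepsilon,\delta$.

1. Run the coarse stage.
2. Let $\tau$ be the least level at which $\Omega$ is essential. Set $X=X_\tau$ and $Q=\Omega$.
3. While $Q$ is not a fine cube:
   - Halve $Q$, cycling through the axes. Call the common face of the halves the *wall*.
   - Cover the part of $X$ in the wall by the fewest fine cubes, and probe each piece. If a probe succeeds, return its point.
   - Otherwise pick any consistent map and replace $Q$ by a half that is essential for it.
4. Probe $X\cap Q$ and return the resulting point.

If a step is impossible, the algorithm returns an arbitrary point. Rounding and clipping the sample averages makes it a finite decision tree, so measurability is not an issue.

*Remark 1.* Extension problems such as (7) are undecidable in general (Franek and Krčál, 2015). They can be avoided at the price of an extra factor $O(M)$ in the number of probes. Raise $\tau$, probing all $J$-dimensional faces of $Y_\tau$, until a probe succeeds or some $(J+1)$-face has a boundary map that is not null-homotopic in $\mathbb R^p\setminus\{\boldsymbol 0\}$. The proof of Lemma 1, started from $\boldsymbol h$ on the $J$-faces, shows that this happens by level $f_r^\star+\eta$. Then bisect that face, always keeping a half with nontrivial boundary map. This variant only tests null-homotopy of maps between spheres, which is decidable for simplicial maps (by signs or winding numbers if $p\le2$, and by Filakovský and Vokřínek, 2020, otherwise).

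## 4. ESTABLISHING THE MINIMAX RATES

### 4.1 Upper bound

Write $G(r)=r^{-(d-1-J)/\min\{\nu,1\}}$.

**Theorem 1.** Under Assumptions 1–3, Algorithm 1 returns an $(r,\varepsilon)$-solution with probability at least $1-\delta$. Its number of evaluations is at most

$$\begin{aligned}&C\big(r^{-d/\nu}+G(r)\Phi(\varepsilon)\big)&&\text{if }\sigma=0,\\&CL\big(r^{-2-d/\nu}+G(r)\varepsilon^{-2}\Phi(\varepsilon)\big)&&\text{if }\sigma>0.\end{aligned}\tag{8}$$

On the same event, every query after the coarse stage satisfies the first two inequalities of (4), and the sum of $\|\boldsymbol h\|$ over these queries is at most $CL\,G(r)\Phi(\varepsilon)/\varepsilon$.

*Proof:* This is proved in Appendix A. ■

### 4.2 Lower bound

**Theorem 2.** There is $r_0>0$, depending on $d,p,\nu$, such that for $0<\varepsilon\le r\le r_0$,

$$N(r,\varepsilon)\ge\begin{cases}c\big(r^{-d/\nu}+\Phi(\varepsilon)\big)&\text{if }\sigma=0,\\ c\big(r^{-2-d/\nu}+\varepsilon^{-2}\Phi(\varepsilon)\big)&\text{if }\sigma>0.\end{cases}\tag{9}$$

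This holds even on the subclass with $f\equiv0$, $\boldsymbol g\equiv-1$ and $\boldsymbol h\in C^\infty$.

*Proof:* This is proved in Appendix B. ■

The proof treats a nonzero class in $\pi_J(S^{p-1})$ as a conserved charge. The charge enters through the boundary, which forces stability, and a random flow carries it to one hidden cube. The argument uses the relational adversary idea of Aaronson (2006). It also gives a short derivation of the lower bound of Chen and Teng (2007) in fixed dimension, in a form that extends to noise.

### 4.3 Optimal tolerance, violation and penalty rates

Let $V_T$ be the minimax value of $\mathbb E\sum_{t\le T}\|\boldsymbol h(\boldsymbol x_t)\|$ under Assumptions 1–3. The penalty-based regret of Lu and Paulson (2022) at $\boldsymbol x$ is

$$f(\boldsymbol x)+\rho\big(\|\boldsymbol h(\boldsymbol x)\|_1+\|\boldsymbol g^+(\boldsymbol x)\|_1\big)-f^\star.$$

**Corollary 1.** Fix $r\le r_0$, and let constants depend on $r$.

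(a) If $\sigma=0$, then $N(r,\varepsilon)=\Theta(\Phi(\varepsilon))$. If $\sigma>0$, then
$$c\,\varepsilon^{-2}\Phi(\varepsilon)\le N(r,\varepsilon)\le C\varepsilon^{-2}\Phi(\varepsilon)\log(1/\varepsilon).$$

(b) If $\sigma>0$, then for large $T$,
$$c\,T^{\frac{\nu+J}{2\nu+J}}\le V_T\le C\,T^{\frac{\nu+J}{2\nu+J}}\log^2T.$$
The upper bound is attained while only $O(\log T)$ queries, in expectation, violate $f\le f_r^\star+r$ or $\boldsymbol g\le\boldsymbol 0$.

(c) Fix $\Lambda\ge0$ and restrict to instances with $f_r^\star\le f^\star+\Lambda r$. As $\rho\to\infty$, reaching penalty-based regret at most $(\Lambda+2)r$ with probability $2/3$ takes $\Theta(\Phi(1/\rho))$ exact evaluations in the worst case. With noise it takes $\rho^2\Phi(1/\rho)$ evaluations, up to a factor $O(\log\rho)$.

*Proof:* Part (a) combines Theorems 1 and 2.

For (b), run Algorithm 1 with $\varepsilon=T^{-\nu/(2\nu+J)}$ and $\delta=1/T$, and repeat its output until time $T$. The coarse stage takes $O(\log T)$ queries, and the expected violation is $O(L\Phi(\varepsilon)/\varepsilon+T\varepsilon)$. Conversely, suppose the expected violation is at most $T\varepsilon/3$ on every instance. By Markov's inequality, a uniformly chosen query then solves the instances of Theorem 2 with probability at least $2/3$. This contradicts (9) when $\varepsilon$ is a small multiple of $T^{-\nu/(2\nu+J)}$.

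For (c), use Theorem 1 with $\varepsilon=r/(\rho\sqrt p)$. The instances of Theorem 2 have $f_r^\star=f^\star=0$, and on them the target forces $\|\boldsymbol h\|\le(\Lambda+2)r/\rho$. ■

When $J=d-1$ we have $G(r)=1$, so (8) and (9) also match jointly in $r$ and $\varepsilon$, up to the factor $L$ with noise.

Known homotopy groups make the exponents explicit. For $p\le2$ we have $J=p-1$ in every dimension. Ivanov et al. (2016) proved that $\pi_j(S^2)\ne0$ for all $j\ge2$. Since $\pi_j(S^3)\cong\pi_j(S^2)$ for $j\ge3$, it follows that $J=d-1$ for $p\in\{3,4\}$. The exponent is not monotone in $p$. For $d=13$, the tables of Toda (1962) give:

| Equalities $p$ | 1 | 2 | 3–7 | 8 | 9 | 10–13 |
|---|---|---|---|---|---|---|
| $J(13,p)$ | 0 | 1 | 12 | 10 | 11 | 12 |

Eight stable equalities in thirteen variables are thus polynomially easier than seven or nine, because $\pi_{11}(S^7)=\pi_{12}(S^7)=0$.

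*Remark 2.* A qualitative constraint qualification does not remove the $\Phi$ term. By Sard's theorem, the instances that produce it can be chosen with $\boldsymbol 0$ a regular value of $\boldsymbol h$. A uniform quantitative qualification would exclude them.

*Remark 3.* Matérn sample paths of smoothness greater than $\nu$ satisfy Assumption 1 with high probability after rescaling, so Theorem 1 applies to them when they are stable. Theorem 2 makes no claim about averages under a Gaussian process prior.

## 5. ANALYTICAL EXAMPLE

We now show that optimism does not attain these rates.

### 5.1 Problem description

Take $p=1$ and $m=0$. Fix three smooth functions:

- $f_0:[0,1]\to[0,1]$ equals 0 on $[0,1/8]$ and 1 on $[1/4,1]$.
- $b$ vanishes on $[0,1/4]\cup[1/2,3/4]$. It is nonnegative on $[1/4,1/2]$ with $b(3/8)=1$, and nonpositive on $[3/4,1]$ with $b(1)=-1$.
- $\psi:\mathbb R\to[-1,1]$ equals 1 on $(-\infty,0]$ and $-1$ on $[1,\infty)$.

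For $j\in[n]$ define

$$f(\boldsymbol x)=\kappa f_0(x_1),\qquad h^{(j)}(\boldsymbol x)=\kappa b(x_1)+2\varepsilon\,\psi\big(4n(x_1-\tfrac12)-j+1\big).\tag{10}$$

Split the strip $1/2<x_1<3/4$ into $n$ equal open slabs. Then $|h^{(j)}|\ge2\varepsilon$ outside slab $j$. The intermediate value theorem gives $f_r^\star=f^\star=\kappa$ for $r\le\kappa$.

### 5.2 Performance comparison

With posterior means $\mu_{f,t},\mu_{h,t}$ and common posterior standard deviation $\sigma_t$, EPBO queries a minimizer of

$$\mu_{f,t}-\sqrt\beta\,\sigma_t+\rho\big(|\mu_{h,t}|-\sqrt\beta\,\sigma_t\big)^+.\tag{11}$$

The case $\rho=\infty$, with $\infty\cdot0=0$, is the hard-constrained rule.

**Theorem 3.** Let $\sigma=0$. Fix a zero-mean Matérn model of smoothness $\nu$, a constant $\beta\ge4$, a finite initial design and a deterministic tie-breaking rule. There are $\kappa,c>0$, depending on these choices, with the following property. For all small $\varepsilon$ and every $\rho\in[0,\infty]$, there is an instance (10) on which the first $c\varepsilon^{-d/\nu}$ queries of EPBO all have $|h|\ge2\varepsilon$. This instance satisfies Assumption 1, and its functions have norm at most 1 in the reproducing kernel Hilbert space (RKHS) of the model.

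*Proof:* The RKHS is the Sobolev space of order $\nu+d/2$ (see Bull, 2011). Choose $\kappa$ so that $\kappa f_0$ and $\kappa b$ have Hölder and RKHS norms at most $1/2$. For any fixed $n$, the claimed norm bounds then hold once $\varepsilon$ is small. In particular, both posterior means have error at most $\sigma_t$.

After $t$ queries, some point with $x_1\le1/8$ is at distance at least $c(t+1)^{-1/d}$ from all of them. A scaled bump function shows that $\sigma_t\ge c(t+1)^{-\nu/d}$ there. For $t\le c\varepsilon^{-d/\nu}$ this is at least $2\varepsilon$, so (11) is nonpositive at that point.

During this period, any selected point with $f=\kappa$ must therefore have $\sigma_t\ge\kappa/(1+\sqrt\beta)$. By continuity of the kernel, such points are separated from each other by a fixed distance. Including the initial design, at most $N_0$ queries fall in the strip, with $N_0$ independent of $n,\varepsilon,\rho$.

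Take $n=2^{N_0}$. Until slab $j$ is hit, the run depends on $j$ only through the signs observed in the strip. The resulting binary tree has fewer than $2^{N_0}$ query locations, so some slab $j$ is not hit on instance $j$. ■

With $\rho=\kappa/\varepsilon$ the penalty is exact for (10), and all these queries have penalty-based regret at least $\kappa$. EPBO therefore needs order $\rho^{d/\nu}$ evaluations to get below $\kappa$. Algorithm 1 with $r=\kappa/4$ needs $O(\log\rho)$.

## 6. CONCLUSIONS AND FUTURE WORK

For stable problems with Hölder data, the worst-case cost of tightening an equality tolerance is that of learning a function of $J(d,p)$ variables. This number is the degree of the last nontrivial homotopy group of $S^{p-1}$ below $d$. Inequality constraints do not affect it. Confidence bands remain useful for discarding points, but selecting points by optimism can be far from optimal.

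Several questions remain open. The noisy evaluation bounds differ by one logarithm. When $J<d-1$, the joint dependence on $r$ and $\varepsilon$ is not settled. The exact exponent over an RKHS ball may also be smaller than over the Hölder ball treated here.

## Appendix A. PROOF OF THEOREM 1

### A.1 Preliminary lemmas

In this subsection we assume that (5) and (6) hold, so the true $\boldsymbol h$ is consistent.

**Lemma 1.** The box $\Omega$ is essential at level $\tau=f_r^\star+\eta$.

*Proof:* Suppose not. Then there is a continuous nowhere-zero $\boldsymbol u$ on $X_\tau$ with $\|\boldsymbol u-\boldsymbol h\|\le3\eta$. We extend it over the faces of $Y_\tau$, one dimension at a time.

Let $E$ be a face of dimension $j+1$, where $J<j\le d-1$. Suppose $\|\boldsymbol u-\boldsymbol h\|\le\lambda$ on its boundary sphere, with $\lambda\ge\eta$. Let $B$ be the open ball of radius $3\lambda$ about a value of $\boldsymbol h$ on $E$. Then $\boldsymbol u$ maps the boundary sphere into $B\setminus\{\boldsymbol 0\}$. This set is either convex or homotopy equivalent to $S^{p-1}$. By (1), every map from $S^j$ into it is null-homotopic. Hence $\boldsymbol u$ extends to $E$ with values in $B\setminus\{\boldsymbol 0\}$, and $\|\boldsymbol u-\boldsymbol h\|\le4\lambda$ on $E$.

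After at most $d-1$ rounds, $\boldsymbol u$ is nowhere zero on $Y_\tau$ and within $4^d\eta=r$ of $\boldsymbol h$. Extend $\boldsymbol u-\boldsymbol h$ to $\Omega$ by Tietze's theorem, and project its values onto the ball of radius $r$. This gives a perturbation allowed in (3) with no zero in $Y_\tau$. But $Y_\tau$ contains $\{f\le f_r^\star,\ \boldsymbol g\le-r\}$, contradicting (3). ■

**Lemma 2.** If $X\cap\partial Q$ is covered by failed probes, then $Q$ is essential for all consistent maps or for none.

*Proof:* Each point of $Z=X\cap\partial Q$ was removed in some phase, where $\|\boldsymbol h_k\|>\theta_k$. So no consistent map vanishes on $Z$. The consistent maps also form a convex set.

Let $\boldsymbol h',\boldsymbol h''$ be consistent, and let $\boldsymbol u$ be a nowhere-zero map satisfying (7) for $\boldsymbol h'$. On $Z$, the maps $\boldsymbol u+s(\boldsymbol h''-\boldsymbol h')$, $s\in[0,1]$, are nonzero and within $\eta$ of $\hat{\boldsymbol h}$. By compactness, on a neighborhood of $Z$ they are nonzero and at distance less than $2\eta$ from $\hat{\boldsymbol h}$. Let $\chi$ be a continuous $[0,1]$-valued function supported in that neighborhood and equal to 1 on $Z$. Then $\boldsymbol u+\chi(\boldsymbol h''-\boldsymbol h')$ is nowhere zero and satisfies (7) for $\boldsymbol h''$. ■

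**Lemma 3.** If $Q$ is essential for $\boldsymbol h$, then so is one of its halves, and $\boldsymbol h$ has a zero in $X\cap Q$.

*Proof:* Nowhere-zero maps satisfying (7) on the two halves would agree on the wall and glue to such a map for $Q$. If $\boldsymbol h$ had no zero in $X\cap Q$, we could take $\boldsymbol u=\boldsymbol h$. ■

### A.2 Complete proof of Theorem 1

We first count probes. The set $X$ lies in $O(M^{d-1-J})$ axis-parallel flats of dimension $J+1$, whose fixed coordinates are multiples of $1/M$. A wall lies in a hyperplane $x_i=a$ with $a\in(0,1)$ dyadic. Since $M$ is odd, no flat lies in that hyperplane.

In cycle $s=0,1,\dots$ through the axes, each flat therefore meets each wall in at most a $J$-dimensional box of side at most $2^{-s}$. This box is covered by $O((2^{-s}\varepsilon^{-1/\nu})^J)$ fine cubes. There are $O(\log(1/\varepsilon))$ cycles, and summing over them gives $O(G(r)\Phi(\varepsilon))$ probes.

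A probe costs $O(1)$ evaluations if $\sigma=0$, and $O(L\sum_k\theta_k^{-2})=O(L\varepsilon^{-2})$ otherwise. This proves (8). The number of sample averages is bounded by a fixed power of $1/\varepsilon$, and each uses fresh noise. A Gaussian tail bound and a union bound give (5) and all bounds (6) with probability at least $1-\delta$.

On this event, Lemma 1 gives $\tau\le f_r^\star+\eta$. Every point of $X$ then satisfies $f\le f_r^\star+3\eta\le f_r^\star+r$ and $\boldsymbol g\le3\eta-r\le\boldsymbol 0$. All probes query inside $X$. By Lemmas 2 and 3, the current box remains essential for $\boldsymbol h$ until a probe succeeds. If Step 4 is reached, $X\cap Q$ contains a zero, so the last probe succeeds. The output satisfies (4).

Finally, phase 0 of a probe makes $O(L)$ queries, each with $\|\boldsymbol h\|\le\sqrt p$. Phase $k\ge1$ makes $O(L\theta_k^{-2})$ queries, each with $\|\boldsymbol h\|\le2\theta_{k-1}=4\theta_k$. A probe thus contributes $O(L/\varepsilon)$ to the sum of residuals. ■

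## Appendix B. PROOF OF THEOREM 2

### B.1 Preliminary lemmas

Throughout, $f\equiv0$ and $\boldsymbol g\equiv-1$. For the first two lemmas, let $p\ge2$ and $D=J+1$.

Identify $\Omega$ affinely with $[-1,2]^d$. Our maps depend only on the first $D$ coordinates, and we suppress the others. Split $[0,1]^D$ into cubes indexed by $[n]^D$.

A *flow with sink $z$* assigns an integer flux in $[-3,3]$ to each face of this grid. One unit enters through the face $\{0\}\times[0,1/n]^J$. No flux crosses any other exterior face. The net flux vanishes at every cube except $z$.

**Lemma 4.** There is $\kappa>0$ such that, for all $n\ge2$, each flow $\varphi$ with sink $z$ determines a smooth map $\boldsymbol h_\varphi$ satisfying Assumption 1, with these properties:

(i) Every continuous map within $\kappa/2$ of $\boldsymbol h_\varphi$ has a zero.

(ii) $\|\boldsymbol h_\varphi\|\ge\kappa n^{-\nu}$ outside the interior of $z$.

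(iii) $\|\boldsymbol h_\varphi-\boldsymbol h_{\varphi'}\|\le Cn^{-\nu}$, and the two maps differ only in cubes having a face where $\varphi\ne\varphi'$.

*Proof: Tiles.* Fix a nonzero element $\alpha$ of the abelian group $\pi_J(S^{p-1})$. For $|a|\le3$, choose a smooth $U_a:\mathbb R^J\to S^{p-1}$ that represents $a\alpha$ and equals $\boldsymbol e$ outside $[1/4,3/4]^J$. Take $U_0\equiv\boldsymbol e$.

Consider a face of the unit cube normal to axis $i$, carrying flux $a$ in the positive direction. On it, prescribe $U_{(-1)^{i-1}a}$ in the remaining coordinates. Continue these values constantly in the normal direction through a collar of width $1/8$. Overlapping collars agree, since both equal $\boldsymbol e$ there.

By the homotopy addition theorem (Whitehead, 1978), the class of the boundary map is the oriented sum of the face classes. Up to sign, this is the net flux times $\alpha$. If the net flux is zero, the collar map thus extends over the cube with values in $S^{p-1}$, and we smooth the extension away from the boundary. Otherwise, choose any smooth extension into $\mathbb R^p$.

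Fix one such tile for each of the finitely many flux patterns. Gluing scaled tiles according to $\varphi$ gives a smooth map $H_\varphi$ on $[0,1]^D$, of norm 1 outside the interior of $z$. Extend it by $\boldsymbol e$ to the rest of the half-space $x_1\ge0$.

*Funnel.* Write points as $(t,\boldsymbol y)\in\mathbb R\times\mathbb R^J$. Let $\omega$ be smooth and nondecreasing, with $\omega(s)=1$ for $s\le1/2$ and $\omega(s)=s$ for $s\ge2$. Put $\lambda(t)=\omega(-nt)/n$. Then $1/n\le\lambda\le1$ on the domain, and $\lambda(-1)=1$. Define

$$H(t,\boldsymbol y)=\begin{cases}\lambda(t)^\nu\,U_1(\boldsymbol y/\lambda(t)),&t\le0,\\ n^{-\nu}H_\varphi(t,\boldsymbol y),&t\ge0.\end{cases}$$

Near $t=0$ both pieces equal $n^{-\nu}U_1(n\boldsymbol y)$, so $H$ is smooth. Outside $R=[-1,1]\times[0,1]^J$ it is a positive multiple of $\boldsymbol e$. Fix a smooth $\zeta\ge0$ that vanishes on $R$ and is at least 1 on every face of $[-1,2]^D$ other than $t=-1$. Set $\boldsymbol h_\varphi=\kappa(H+\zeta\boldsymbol e)$.

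Properties (ii) and (iii) follow from the construction. On the boundary of $[-1,2]^D$ we have $\|\boldsymbol h_\varphi\|\ge\kappa$. Its direction is $U_1$ on the face $t=-1$ and $\boldsymbol e$ elsewhere, so it represents $\pm\alpha\ne0$. A perturbation of size $\kappa/2$ preserves this class and must therefore vanish inside. This proves (i).

*Smoothness.* There are finitely many tiles, and $|\lambda^{(k)}|\le C_k\lambda^{1-k}$. Hence derivatives of $H$ of order $k$ are $O(\lambda^{\nu-k})$, uniformly in $n$ and $\varphi$. Those of order at most $\ell$ are therefore bounded.

Take two points at distance $s$, and let $\bar\lambda$ be the larger of their values of $\lambda$. If $s\le c\bar\lambda$, then $\lambda$ is comparable to $\bar\lambda$ between them, and the $\ell$th derivatives differ by at most $Cs\bar\lambda^{\nu-\ell-1}\le Cs^{\nu-\ell}$. Otherwise they differ by at most $C\bar\lambda^{\nu-\ell}\le Cs^{\nu-\ell}$. A small fixed $\kappa$ gives Assumption 1. ■

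We next build the flows. Let $n\ge20J$, $n'=\lfloor n/(20J)\rfloor$ and $W=[n]^{J-1}\times[n']$. For $v\in[n]^J$ put $\hat v=(v_1,\dots,v_J,v_1)$. For $w\in W$, the *route* $P(v,w)$ runs from cube $\hat v$ to cube $(w,1)$, correcting coordinates $1,\dots,D$ in order. Its $i$th leg, which may have length zero, lies on a line $\Gamma_i(v,w)$ parallel to axis $i$. We regard a route as a unit flow.

An assignment $a:W\to[n]^J$ is *valid* if, for each $i$, the lines $\Gamma_i(a(w),w)$ are distinct. Its routes then cross each face at most once in total, and each cube lies on at most $D$ of them. A *state* is a pair $(a,v)$ with $a$ valid and $v\in[n]^J$. *Swapping at $w$* exchanges the values of $v$ and $a(w)$. The swap is *proper* if $v\ne a(w)$ and the new assignment is valid.

**Lemma 5.** States exist, and one can assign to each state $(a,v)$ a flow with sink $\hat v$ so that:

(i) A proper swap at $w$ changes the flow only along $P(a(w),w)$ and $P(v,w)$.

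(ii) For a uniform state and an independent uniform $w$, the swap is proper with probability at least $9/10$.

*Proof:* The lines $\Gamma_D$ are automatically distinct. For $i\le J$, the fixed coordinates of $\Gamma_i(v,w)$ are

$$(w_1,\dots,w_{i-1};\ v_{i+1},\dots,v_J,v_1).$$

For uniform $v$, this line is uniform over $n^{J-i+1}$ possibilities. It can coincide with the line of another $w'$ only if $w'$ shares the first $i-1$ coordinates of $w$, and there are at most $n^{J-i}n'$ such $w'$. So, whatever values have been assigned elsewhere, assigning a uniform $v$ to $w$ creates a conflict with probability at most $Jn'/n\le1/20$. Valid assignments can therefore be built greedily. Since $\mathbb P\{v=a(w)\}\le1/20$, part (ii) follows.

Associate with a state the multiset consisting of $v$ and all values $a(w)$. For each multiset that occurs, fix one reference state $(a^\circ,v^\circ)$ having that multiset. Fix also a simple path $P^\circ$ from the entry face to $\hat v^\circ$. Define

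$$\varphi(a,v)=P^\circ+\sum_{w}P(a(w),w)-\sum_wP(a^\circ(w),w).$$

Every flux is at most 3 in absolute value. The end points of the two route systems cancel. Their starting points cancel, except for a unit source at $\hat v^\circ$ and a unit sink at $\hat v$. Adding $P^\circ$ gives a flow with sink $\hat v$. A swap preserves the multiset, and hence $a^\circ$ and $P^\circ$. This proves (i). ■

**Lemma 6.** Suppose two instances agree outside a set $Z$ and differ by at most $\gamma$ on it. Let $k=1+\lfloor\sigma^2/(100\gamma^2)\rfloor$. Halt an algorithm when it announces its $k$th query in $Z$, before it sees the answer. The two laws of the resulting transcript are within $1/20$ in total variation.

*Proof:* If $\sigma=0$, the laws are equal. Otherwise, the chain rule bounds their Kullback–Leibler divergence by $(k-1)\gamma^2/(2\sigma^2)\le1/200$. Apply Pinsker's inequality. ■

### B.2 Complete proof of Theorem 2

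Consider an algorithm with budget $T$ that succeeds with probability at least $2/3$ on every instance of the stated subclass. We bound $T$ below by each term of (9) separately, taking $r_0$ small enough for each construction.

*The $\Phi$ term for $p\ge2$.* Let $r_0\le\kappa/2$, and let $n$ be the largest integer with $\kappa n^{-\nu}>\varepsilon$. By Lemmas 4 and 5, each state defines a stable instance whose solutions all lie in the interior of its sink.

Let $\mu(a,v,w)$ be the expected number of queries in cubes of $P(a(w),w)$ on instance $(a,v)$. A query on a shared face is counted in one fixed adjacent cube. Since each cube lies on at most $D$ routes,

$$\sum_{w\in W}\mu(a,v,w)\le DT.\tag{12}$$

Take a proper swap at $w$ from $A=(a,v)$ to $B=(a',v')$. Let $Z_A$ and $Z_B$ be the unions of the cubes of $P(a(w),w)$ and $P(a'(w),w)$. The two instances differ only on $Z_A\cup Z_B$, by at most $C\varepsilon$. Halt the algorithm as in Lemma 6, with $k\ge c(1+\sigma^2/\varepsilon^2)$.

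Let $E_A$ be the event that the run is halted with at least $k/2$ announced queries in $Z_A$. Let $S_A$ be the event that either it finishes unhalted with output in the interior of the sink of $A$, or it is halted and $E_A$ fails. Define $E_B$ and $S_B$ in the same way.

The sinks differ, and every halted run lies in $E_A\cup E_B$. Hence $S_A$ and $S_B$ are disjoint. Success on $A$ implies $S_A\cup E_A$, and likewise for $B$. By Lemma 6,

$$\tfrac43\le\mathbb P_A(S_A)+\mathbb P_B(S_B)+\mathbb P_A(E_A)+\mathbb P_B(E_B)\le\tfrac{21}{20}+\mathbb P_A(E_A)+\mathbb P_B(E_B).$$

Markov's inequality now gives

$$\mu(a,v,w)+\mu(a',v',w)\ge k/8.\tag{13}$$

Swapping is an involution on the triples $(a,v,w)$ whose swap is proper. Averaging (13) over all triples, and using Lemma 5(ii) and (12), yields

$$\frac9{10}\cdot\frac k8\le\frac{2DT}{|W|}.$$

Since $|W|\ge cn^J$, we obtain $T\ge c(1+\sigma^2/\varepsilon^2)\,\varepsilon^{-J/\nu}$.

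*The $\Phi$ term for $p=1$.* Use the constraints (10) with $n=\lfloor c\varepsilon^{-1/\nu}\rfloor$ and $j$ uniform. For small fixed $\kappa$ and $c$, they satisfy Assumption 1 and are stable for $r\le\kappa$.

Suppose evaluations are exact. Condition on the random seed and count the output as a query. Until slab $j$ is hit, each answer is determined by one bit, so fewer than $2^{T+1}$ values of $j$ lead to success. Thus $T\ge c\log n$. This also holds with noise, which an algorithm can simulate.

If $\sigma>0$, every $h^{(j)}$ is within $2\varepsilon$ of $\kappa b$, so each answer carries at most $2\varepsilon^2/\sigma^2$ nats about $j$. Fano's inequality gives $T\ge c\,\sigma^2\varepsilon^{-2}\log n$.

*The $r$ term.* Fix a smooth $H:\mathbb R^d\to\mathbb R^p$ equal to $\boldsymbol e$ outside $(0,1)^d$ and to $8(x_1-\frac12,\dots,x_p-\frac12)$ on $[1/4,3/4]^d$. Place a rescaled copy of $2rH$ in one of $n_1\ge cr^{-d/\nu}$ disjoint cubes of side $Cr^{1/\nu}$, and set $\boldsymbol h=2r\boldsymbol e$ elsewhere.

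These instances satisfy Assumption 1 and are stable by Brouwer's theorem. Since $\varepsilon\le r$, their solutions lie in the chosen cube. Compare each with the run on the constant map $2r\boldsymbol e$, using Lemma 6 with $k\ge c(1+\sigma^2/r^2)$. In that run, the output lies in at most one cube, and at most $T/k$ cubes receive $k$ queries. Averaging over the cubes gives

$$\frac23\le\frac1{20}+\frac1{n_1}+\frac T{kn_1}.$$

Hence $T\ge c(1+\sigma^2/r^2)\,r^{-d/\nu}$, which completes the proof of (9). ■
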